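# How Many Materials Can Coupled Structured Matrix Factorization Resolve in One Hyperspectral Pixel? A Sharp Asymptotic Answer for Random Endmembers

Claude

*Autonomous unpublished manuscript*

## Abstract

The known recovery guarantee for coupled structured matrix factorization (CoSMF) in hyperspectral super-resolution allows at most $m$ materials in a hyperspectral pixel, where $m$ is the number of multispectral bands. We show that, for random endmembers, the true limit is exponential in $m$, and we determine the error beyond that limit.

Suppose that the multispectral signatures are i.i.d. Gaussian and at most exponentially many, and that the endmembers have been identified, as pure pixels allow. Let each high-resolution pixel mix at most $K$ materials, with $K\ge2$ fixed and $m\to\infty$. If each hyperspectral pixel contains at most $e^{mR}$ materials, with $R<\frac12\log\frac K{K-1}$, then with high probability every exact solution has exponentially small average abundance error, whatever the blur. This exponent is sharp.

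When the hyperspectral abundances are evenly spread on the exponential scale, we give matching upper and lower bounds on the worst-case error at every rate $R$, in terms of a water-filling formula. The lower bound holds for non-overlapping blur. It also holds for arbitrary blur when the scene is a random texture and the resolution ratio is large enough. The bounds carry over to the original box-constrained CoSMF with unknown endmembers, given pure pixels, i.i.d. uniform reflectances, and sufficiently wide disjoint multispectral bands.

## 1 Introduction

Hyperspectral super-resolution (HSR) fuses a multispectral (MS) image, which has few bands, with a hyperspectral (HS) image, which has few pixels. The goal is a super-resolution (SR) image with the better resolution of each. A standard approach is coupled structured matrix factorization (CoSMF), which fits one linear mixture model to both images [1, 2].

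Liu, Wu and Ma [3] asked for which sensors and scenes CoSMF can be trusted. They bounded the error of every global solution, and observed that sparsity helps even though the formulation never imposes it. Their proof, like the decoupled analysis of Li, Ma and Wu [4], lets the HS image name the materials present in a neighborhood and then inverts the MS measurements on those materials. An HS pixel may therefore contain no more materials than there are MS bands. This restriction becomes harder to meet as the HS pixels get coarser, which is when HSR is most needed. Other recovery theories for HSR rest on different models, such as low-rank tensors [5, 6] or distributions of abundance patches [7].

This paper determines how far CoSMF can go when the endmembers are random, each SR pixel has at most $K$ materials, and the number $m$ of MS bands is large. To exponential order, one HS pixel may contain

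$$\left(\frac K{K-1}\right)^{m/2}$$

materials, and in general no more. For evenly spread HS abundances we also find the asymptotic worst-case error on both sides of this threshold. The upper bound holds for every blur and image size, and it tolerates inexact fits. The lower bound constructs wrong abundances that reproduce both images exactly. It covers non-overlapping blur, and arbitrary blur for random textures at a large resolution ratio.

The closest mathematical work concerns random polytopes. Sparse non-negative recovery [8], applied to the materials of one HS pixel, already indicates that $n$ materials call for on the order of $K\log n$ bands. Thresholds for convex hulls of exponentially many points appear in [9, 10]. Those results treat one pixel at a time. They give no converse for CoSMF, where the errors of all pixels must cancel in the HS image, and Section 6 shows that the list of materials alone does not reach our threshold. Sharp Gaussian asymptotics have recently been developed for matrix unknowns [11, 12], but we do not use them. Our tools are Shannon's spherical-cap estimate [13] and Wyner's soft covering [14, 15]. The main new step turns an approximate covering into an exact solution of the coupled equations.

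Our notation is as follows. The $j$th column of $X$ is $x_j$, and its $j$th row is $x^j$. For a vector $s$ and an index set $\mathcal J$, we write $s(\mathcal J)=\sum_{k\in\mathcal J}s_k$. The number of nonzero entries of $s$ is $\|s\|_0$. Vector inequalities and the positive part $(\cdot)_+$ are entrywise, and logarithms are natural.

## 2 Model

We use the model of [3]. The SR image $\bar X\in\mathbb R^{M\times L}$ has $M$ bands and $L$ pixels, and

$$\bar X=\bar A\bar S,\qquad Y_{\rm M}=F\bar X,\qquad Y_{\rm H}=\bar XG. \tag{1}$$

The columns of $\bar A\in\mathbb R^{M\times N}$ are the spectra of $N$ materials, or endmembers. The abundance matrix $\bar S$ belongs to

$$\mathcal S=\{S\in\mathbb R^{N\times L}\mid S\ge0,\ \mathbf 1^TS=\mathbf 1^T\}.$$

The spectral response of the MS sensor is $F\in\mathbb R^{m\times M}$. The spatial response of the HS sensor is $G\in\mathbb R^{L\times L_{\rm H}}$, whose columns are probability vectors.

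HS pixel $i$ has neighborhood $\mathcal L_i=\{j\mid g_{ji}>0\}$ and abundance vector $\bar s_i'=\bar Sg_i$. Neighborhoods may overlap and may cover the whole image. We set

$$\omega_j=\frac1{L_{\rm H}}\sum_i g_{ji},\qquad \gamma=\max_j\sum_i g_{ji}.$$

The weights $\omega_j$ sum to one. If the sensor covers all SR pixels equally, then $\omega_j=1/L$, and $1/\gamma$ is the resolution ratio $L/L_{\rm H}$.

## 3 Problem Statement

The CoSMF problem of [2, 3] is

$$\min_{A\in[0,1]^{M\times N},\ S\in\mathcal S}\ \|Y_{\rm M}-FAS\|_F^2+\|Y_{\rm H}-ASG\|_F^2. \tag{2}$$

Call $(A,S)$ an *exact fit* if $S\in\mathcal S$ and the objective is zero. An exact fit can be wrong in its endmembers or in its abundances.

The first ambiguity has known remedies. Suppose that $\bar A$ has full column rank and that each material has a pure HS pixel. Then every exact fit satisfies $\bar A=AQ$ for a column-stochastic $Q$. By Hadamard's inequality, $|\det Q|\le1$, with equality only for permutations. Hence the exact fits that minimize $\det(A^TA)$ have the true endmembers. This is the familiar minimum-volume principle [16].

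The second ambiguity remains when the endmembers are right, and it is our main subject. Define

$$\operatorname{err}(S)=\sum_j\omega_j\,\tfrac12\|s_j-\bar s_j\|_1,\qquad 
\operatorname{Err}=\max\{\operatorname{err}(S)\mid(\bar A,S)\text{ is an exact fit}\}. \tag{3}$$

Thus $\operatorname{err}(S)\in[0,1]$ is the average share of a pixel that is misassigned. The quantity $\operatorname{Err}$ is the best guarantee valid for all exact fits with the true endmembers. We first evaluate it, and then return to problem (2) with $A$ unknown.

## 4 The Main Result

We begin with the two assumptions.

**Assumption 1.** The matrix $\bar A$ has full column rank almost surely. The MS signatures $F\bar a_1,\dots,F\bar a_N$ are i.i.d. $\mathcal N(\mu,\Sigma)$, with $\Sigma$ nonsingular, and are independent of $\bar S$ and $G$.

The mean and the correlation between bands are arbitrary. Full column rank requires $M\ge N$, so there will be many more HS bands than MS bands.

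**Assumption 2.** For fixed constants $K$ and $B$, we have $\|\bar s_j\|_0\le K$ for all $j$, and $N\le e^{Bm}$.

In contrast with [3, 4], this sparsity condition concerns the SR pixels only.

Let $\Phi=\Sigma^{-1/2}(F\bar A-\mu\mathbf 1^T)$. Its columns $\phi_k$ are independent standard Gaussian vectors in $\mathbb R^m$. For $S\in\mathcal S$, the pair $(\bar A,S)$ is an exact fit if and only if

$$SG=\bar SG,\qquad \Phi S=\Phi\bar S. \tag{4}$$

We measure departures from (4) by

$$\operatorname{res}(S)=\frac1{L_{\rm H}}\sum_i\|(S-\bar S)g_i\|_1+\sum_j\omega_j\frac{\|\Phi(s_j-\bar s_j)\|_2}{\sqrt m}.$$

Next we describe how crowded the HS pixels are. Fix a rate $R>0$, and put

$$n=e^{mR},\qquad \rho=\sqrt{1-e^{-2R}}.$$

Let $\mathcal J_i$ index the $\lfloor n\rfloor$ largest entries of $\bar s_i'$, or all entries if $N\le n$. Define

$$\lambda_-=\frac1{L_{\rm H}}\sum_i\bar s_i'(\mathcal J_i^c),\qquad 
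\lambda_+=\frac1{L_{\rm H}}\sum_i\ \sum_{k:\ \bar s'_{ki}>1/n}\bar s'_{ki}.$$

A small $\lambda_-$ says that an HS pixel effectively contains at most $n$ materials. This allows further materials to leak in through the tails of the blur. A small $\lambda_+$ says that the abundance is spread over at least about $n$ materials.

The following picture motivates the answer. A wrong solution removes a part $w$ of a true abundance vector and replaces it by other materials. The removed part has an MS signal of length about $\sqrt m\|w\|_2$. Among $n$ random directions, the best correlation with that signal is about $\rho$. So the replacement should be possible when $\|w\|_2\le\rho\|w\|_1$. Accordingly, define

$$\psi(s,t)=\max\{\|w\|_1\mid 0\le w\le s,\ \|w\|_2\le t\|w\|_1\},\qquad \Psi(t)=\sum_j\omega_j\psi(\bar s_j,t). \tag{5}$$

For a given mass, $\|w\|_2$ is smallest when $w_k=\min\{s_k,h\}$ for some level $h$. Hence $\psi$ is computed by water-filling. By the Cauchy–Schwarz inequality and the definition,

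$$\psi(s,t)=0\iff\|s\|_0<1/t^2,\qquad \psi(s,t)=1\iff\|s\|_2\le t. \tag{6}$$

For example, with $s=(0.8,0.2)$, the value jumps from $0$ to $0.4$ at $t^2=1/2$ and reaches $1$ at $t^2=0.68$.

**Theorem 1.** *Fix $K,B,R$ and $0<\epsilon<\rho$. There are positive constants $c,C,m_0$, depending only on these four numbers, such that under Assumptions 1–2 and for $m\ge m_0$, each statement below holds with probability at least $1-e^{-cm}$.*

*(a) For any given $G$, every $S\in\mathcal S$ satisfies*

$$\operatorname{err}(S)\le\Psi(\rho+\epsilon)+C\big(\lambda_-+\operatorname{res}(S)\big)+e^{-cm}.$$

*(b) If the neighborhoods $\mathcal L_i$ are disjoint, then*

$$\operatorname{Err}\ge\Psi(\rho-\epsilon)-C\lambda_+-\epsilon.$$

*(c) Let $b_1,\dots,b_P$ be fixed $K$-sparse probability vectors whose average has no entry above $1/n$. Suppose that, on a fixed set $\Omega$ of pixels, the $\bar s_j$ are drawn independently and uniformly from this list. For any given $G$ with $\gamma P\log L\le10^{-6}\epsilon^3$ and $L\ge2$,*

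$$\operatorname{Err}\ge\Psi(\rho-\epsilon)-\omega(\Omega^c)-\epsilon.$$

The proof is in the next section. The constants do not depend on the image size, the resolution ratio or the blur weights.

The bounds match in the following sense. Let $m\to\infty$ with disjoint neighborhoods. Suppose that all but a vanishing share of the HS abundance lies on entries of size $e^{-m(R+o(1))}$. Apply (a) at a slightly larger rate and (b) at a slightly smaller one. For every fixed $\epsilon$, with probability tending to one,

$$\Psi(\rho-\epsilon)-\epsilon\ \le\ \operatorname{Err}\ \le\ \Psi(\rho+\epsilon)+\epsilon. \tag{7}$$

The same holds in the setting of (c) if the list uses $e^{m(R+o(1))}$ materials and $\omega(\Omega^c)\to0$. For such textures, no choice of blur within the range of (c) changes the error law.

Combining Theorem 1 with (6) gives the threshold.

**Corollary 1.** *Suppose Assumptions 1–2 hold with $K\ge2$. Let $m\to\infty$, and set $R_K=\frac12\log\frac K{K-1}$. The following hold with probability tending to one.*

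*(i) If $R<R_K$ and every HS pixel contains at most $e^{mR}$ materials, then $\operatorname{Err}\le e^{-cm}$, for any given $G$.*

*(ii) Let $R>R_K$. Assume the setting of (b) with $\lambda_+\to0$, or that of (c) with $\omega(\Omega^c)\to0$ and $\gamma P\log L\to0$. If SR pixels of total weight $1-o(1)$ each have $K$ abundances of size at least $s_{\min}$, then $\operatorname{Err}\ge Ks_{\min}-o(1)$.*

Indeed, $R<R_K$ is equivalent to $K<1/\rho^2$. For (ii), take $w$ in (5) equal to $s_{\min}$ on the support. When the SR pixels are equal mixtures of $K$ materials, the error therefore passes from $o(1)$ to $1-o(1)$ at $R_K$. The number $R_K$ is the capacity of a Gaussian channel with signal-to-noise ratio $1/(K-1)$, as though each material were decoded with its $K-1$ companions acting as noise.

We now return to problem (2), with unknown endmembers and no volume criterion. We use the random model that [3, Lemma 1] introduced to justify its spectral dominance assumption.

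**Theorem 2.** *Let the entries of $\bar A$ be i.i.d. uniform on $[0,1]$, independent of $\bar S$ and $G$. Let $F$ average $m$ disjoint groups of $M/m$ bands, where $M\ge N^2m^4$. Suppose that Assumption 2 holds and that each material has a pure HS pixel. Fix $R$ and $\epsilon$ as in Theorem 1. With probability tending to one as $m\to\infty$, every global solution $(A,S)$ of (2) satisfies, after its materials are relabeled,*

$$\max\Big\{\operatorname{err}(S),\ \sum_j\omega_j\|As_j-\bar x_j\|_\infty\Big\}\le\Psi(\rho+\epsilon)+C\Big(\lambda_-+\frac1m\Big).$$

*In the setting of (b) or (c), again with probability tending to one, some global solution $(\bar A,S)$ has $\operatorname{err}(S)$ at least the lower bound stated there, and*

$$\sum_j\omega_j\frac{\|\bar As_j-\bar x_j\|_2}{\sqrt M}\ge\frac{\operatorname{err}(S)}{\sqrt{13K}}.$$

The proof is in Appendix D. Thus $R_K$ is also the threshold for recovering the SR image itself by the estimator studied in [3].

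The results have three limitations. They are asymptotic, and give no numerical guarantee for a particular sensor with, say, six bands. They control the average error, and do not assert that every pixel is exact. Finally, the lower bounds concern CoSMF and not every possible method. With known endmembers and no noise, an exhaustive search over $K$-sparse abundances needs only $2K-1$ bands.

## 5 Proof of Theorem 1

From now on, $c$ and $C$ denote positive constants that depend only on $K,B,R,\epsilon$ and may change between occurrences. We always take $m$ sufficiently large.

We start with part (a). Let $\eta=\epsilon/8$ and $\mathcal T_j=\operatorname{supp}(\bar s_j)$. Let $\Pi_j$ be the orthogonal projector onto the span of the columns $\Phi_{\mathcal T_j}$. Call a pair $(i,j)$ *regular* if

$$\sigma_{\min}(\Phi_{\mathcal T_j})\ge(1-\eta)\sqrt m,\qquad \|\Pi_j\phi_k\|_2\le(\rho+\eta)\|\phi_k\|_2\quad\text{for all }k\in\mathcal J_i\setminus\mathcal T_j.$$

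**Fact 1.** *Each pair $(i,j)$ is regular with probability at least $1-e^{-cm}$.*

Fact 1 is proved in Appendix A. Let $\mathcal H=\{k\mid\|\phi_k\|_2>(1+\eta)\sqrt m\}$. Each $k$ lies in $\mathcal H$ with probability at most $e^{-\eta^2m/2}$. By Markov's inequality, Gaussian concentration and $N\le e^{Bm}$, with probability at least $1-e^{-cm}$ we have

$$\frac1{L_{\rm H}}\sum_i\Big[\bar s_i'(\mathcal H)+\sum_jg_{ji}\mathbb 1\{(i,j)\text{ irregular}\}\Big]\le e^{-cm},\qquad \max_k\|\phi_k\|_2\le C\sqrt m. \tag{8}$$

Assume (8), and take any $S\in\mathcal S$. Put $d_j=s_j-\bar s_j$ and $w_j=(-d_j)_+$. Then $0\le w_j\le\bar s_j$ and

$$\|w_j\|_1=\tfrac12\|d_j\|_1\ge s_j(\mathcal T_j^c).$$

For a regular pair, applying $\Pi_j$ to $\Phi d_j$ gives

$$\begin{aligned}
(1-\eta)\sqrt m\|w_j\|_2&\le\Big\|\sum_{k\in\mathcal T_j}d_{kj}\phi_k\Big\|_2\le\|\Phi d_j\|_2+\sum_{k\notin\mathcal T_j}s_{kj}\|\Pi_j\phi_k\|_2\\
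&\le\|\Phi d_j\|_2+(1+\eta)(\rho+\eta)\sqrt m\|w_j\|_1+C\sqrt m\,s_j(\mathcal H\cup\mathcal J_i^c).
\end{aligned}$$

Since $\|w_j\|_2\le\|w_j\|_1\le1$, every pair $(i,j)$ therefore satisfies

$$\|w_j\|_2\le(\rho+\epsilon/2)\|w_j\|_1+\xi_{ij},$$

where

$$\xi_{ij}=\frac{\|\Phi d_j\|_2}{\sqrt m}+Cs_j(\mathcal H\cup\mathcal J_i^c)+\mathbb 1\{(i,j)\text{ irregular}\}.$$

If $\xi_{ij}\le\frac\epsilon2\|w_j\|_1$, then $w_j$ is feasible in (5) at $t=\rho+\epsilon$. Otherwise $\|w_j\|_1<2\xi_{ij}/\epsilon$. In both cases,

$$\|w_j\|_1\le\psi(\bar s_j,\rho+\epsilon)+2\xi_{ij}/\epsilon. \tag{9}$$

The coupling enters at this point. It prevents $S$ from making heavy use of materials with unusually long signatures, because

$$\sum_jg_{ji}s_j(\mathcal H\cup\mathcal J_i^c)\le\bar s_i'(\mathcal H)+\bar s_i'(\mathcal J_i^c)+\|(S-\bar S)g_i\|_1. \tag{10}$$

Averaging (9) with weights $g_{ji}/L_{\rm H}$, and using (8) and (10), proves (a).

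The lower bounds rest on a construction for one HS pixel.

**Proposition 1.** *Let $(g_j)$ be a probability vector, and let the $\bar s_j$ be fixed $K$-sparse probability vectors in $\mathbb R^N$, with $N\le e^{Bm}$. Put $q=\sum_jg_j\bar s_j$ and $\lambda=\sum_{k:\,q_k>1/n}q_k$. With probability at least $1-e^{-cm}$, there are probability vectors $s_j$ with $\sum_jg_js_j=q$ and $\Phi s_j=\Phi\bar s_j$ for all $j$, such that*

$$\sum_jg_j\,\tfrac12\|s_j-\bar s_j\|_1\ge\sum_jg_j\psi(\bar s_j,\rho-\epsilon)-\frac{3\lambda}\epsilon-\frac\epsilon2.$$

The proof is in Appendix B. For (b), apply Proposition 1 to each neighborhood. By Markov's inequality, with probability at least $1-e^{-cm}$ it fails on at most a fraction $\epsilon/2$ of them. Keep the true abundances on those neighborhoods, and use the new ones on the others. The result satisfies (4) and proves (b).

Overlapping neighborhoods cannot be modified separately. We handle them with the next result.

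**Proposition 2.** *Let $0<\eta\le1/2$ and $L\ge2$, and suppose $\gamma P\log L\le\eta^3/320$. Give the pixels of $\Omega$ independent uniform labels $\tau(j)\in\{1,\dots,P\}$. With probability at least $1-1/L$, there are numbers $u_j\in[0,1]$ such that the vector $\sum_{j:\,\tau(j)=\tau}u_jg^j$ is the same for every label $\tau$, and*

$$\sum_{j\in\Omega}\omega_j(1-u_j)\le5\eta.$$

The proof is in Appendix C. For (c), apply Proposition 1 to $b_1,\dots,b_P$ with equal weights, so that $\lambda=0$. We obtain vectors $d_\tau$ such that each $b_\tau+d_\tau$ is a probability vector and

$$\Phi d_\tau=0,\qquad\sum_\tau d_\tau=0,\qquad\sum_\tau\tfrac12\|d_\tau\|_1\ge\sum_\tau\psi(b_\tau,\rho-\epsilon)-\frac{P\epsilon}2.$$

Take the $u_j$ from Proposition 2 with $\eta=\epsilon/10$. Set $s_j=\bar s_j+u_jd_{\tau(j)}$ on $\Omega$, and $s_j=\bar s_j$ elsewhere. Then $S\in\mathcal S$ and $\Phi S=\Phi\bar S$. Moreover, for each $i$,

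$$(S-\bar S)g_i=\sum_\tau d_\tau\sum_{j:\,\tau(j)=\tau}u_jg_{ji}=0.$$

The number $U=\sum_{j:\,\tau(j)=\tau}\omega_ju_j$ does not depend on $\tau$, and so $U\le1/P$. Hence

$$\operatorname{err}(S)=U\sum_\tau\tfrac12\|d_\tau\|_1\ge\sum_{j\in\Omega}\omega_ju_j\psi(\bar s_j,\rho-\epsilon)-\frac\epsilon2\ge\Psi(\rho-\epsilon)-\omega(\Omega^c)-\epsilon.$$

Finally, $\gamma\ge1/L$ forces $L\ge P$, and the condition on the list forces $P\ge n/K$. Thus $1/L\le e^{-cm}$. This completes the proof of Theorem 1. ∎

## 6 Would the Sparsity Pattern Alone Suffice?

In [3, 4], the HS image helps to determine the abundances by revealing which materials are absent. One may ask whether this also explains Corollary 1, with non-negativity doing the rest pixel by pixel. It does not.

**Proposition 3.** *Suppose Assumptions 1–2 hold and $R>1/(2K)$. Let HS pixel $i$ contain at least $e^{mR}$ materials, and let $j\in\mathcal L_i$ have $K$ abundances of size at least $s_{\min}$. For large $m$, with probability at least $1-e^{-cm}$, there is a probability vector $s$ with*

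$$\operatorname{supp}(s)\subseteq\operatorname{supp}(\bar s_i'),\qquad F\bar As=F\bar A\bar s_j,\qquad\tfrac12\|s-\bar s_j\|_1\ge Ks_{\min}.$$

The proof is in Appendix E. Since $1/(2K)<R_K$, there is a range of rates in which the support-restricted MS equations are badly ambiguous, while every coupled solution is accurate on average. For $K=2$, this range runs from about $1.284^m$ to about $1.414^m$ materials per HS pixel. In it, recovery depends on the values of the HS abundances, through (10).

## 7 Conclusion

For random endmembers and many MS bands, CoSMF resolves exponentially many materials per HS pixel, with sharp exponent $\frac12\log\frac K{K-1}$ per band. For evenly spread HS abundances, its worst-case error obeys the water-filling law (7), both for non-overlapping blur and for random textures under arbitrary blur at a large resolution ratio. The law quantifies the role of sparsity observed in [3]: an SR pixel contributes nothing to $\Psi(\rho)$ precisely when it has fewer than $1/\rho^2$ materials. The error law for HS abundances on several exponential scales is not determined here, nor is the threshold for exact recovery of every pixel.

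## Appendix

### A Proof of Fact 1

The singular value condition follows from the standard bound [17]

$$\Pr\{\sigma_{\min}(\Phi_{\mathcal T_j})<\sqrt m-\sqrt K-x\}\le e^{-x^2/2}.$$

For the other condition we may assume $\rho+\eta<1$. Let $d=|\mathcal T_j|$ and $k\notin\mathcal T_j$. The ratio $X=\|\Pi_j\phi_k\|_2^2/\|\phi_k\|_2^2$ has the ${\rm Beta}(d/2,(m-d)/2)$ distribution. Therefore

$$\mathbb E(1-X)^{-(m-K-2)/2}\le\mathbb E(1-X)^{-(m-d-2)/2}=\frac{\Gamma(m/2)}{\Gamma(d/2+1)\Gamma((m-d)/2)}\le Cm^K.$$

There are at most $n=(1-\rho^2)^{-m/2}$ indices in $\mathcal J_i$. By Markov's inequality and a union bound, the failure probability is at most

$$Cm^K(1-\rho^2)^{-m/2}\big(1-(\rho+\eta)^2\big)^{(m-K-2)/2}\le e^{-cm}.\qquad∎$$

### B Proof of Proposition 1

We need a concentration bound for pixels that share materials. It is a weighted form of Janson's coloring argument [18].

**Fact 2.** *Let $X_l$ be a function of $(\phi_k)_{k\in\mathcal T_l}$, where $1\le|\mathcal T_l|\le K$. Suppose $|X_l|\le H$ and $\mathbb E|X_l|\le V$. Let $\alpha_l\ge0$ satisfy $\sum_l\alpha_l\le1$, and $\sum_{l:\,k\in\mathcal T_l}\alpha_l\le\Delta\le1$ for every $k$. Then, for $0<x\le V$,*

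$$\Pr\Big\{\Big|\sum_l\alpha_l(X_l-\mathbb EX_l)\Big|>x\Big\}\le2\exp\Big(-\frac{x^2}{8(K+1)^2\Delta HV}\Big).$$

*Proof.* Choose sets $I_l\subseteq[0,(K+1)\Delta]$ of length $\alpha_l$, one at a time. We require that $I_l\cap I_{l'}=\emptyset$ whenever $l\ne l'$ and $\mathcal T_l$ meets $\mathcal T_{l'}$. We also require that no point be covered more than $\lceil1/\Delta\rceil$ times. At step $l$, these rules exclude lengths at most $K\Delta-\alpha_l$ and $\Delta$, respectively. So the choice is always possible.

The sum in question equals $\int Y_u\,du$, where $Y_u=\sum_{l:\,u\in I_l}(X_l-\mathbb EX_l)$. Each $Y_u$ has at most $2/\Delta$ independent terms, each of variance at most $HV$. Hence $\mathbb Ee^{zY_u}\le\exp(2z^2HV/\Delta)$ for $|z|\le1/(2H)$. By Jensen's inequality, the same bound holds for the average of $Y_u$ over $u$. Chernoff's bound with $z=\pm x/(4(K+1)HV)$ gives the claim. ∎

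**Step 1: the abundance to be replaced.** Let $\theta=\epsilon^2/(24K)$. For each $j$, start from a maximizer in $\psi(\bar s_j,\rho-\epsilon)$. Delete the entries with $q_k>1/n$, and round the others down to multiples of $\theta$. Let $\delta_j$ be the mass removed, so that $\sum_jg_j\delta_j\le\lambda+K\theta$. If the remaining mass is below $2\delta_j/\epsilon$, replace the vector by zero.

The resulting vector $w_j$ satisfies $0\le w_j\le\bar s_j$ and has lost mass at most $3\delta_j/\epsilon$. If it is nonzero, then

$$\|w_j\|_2\le(\rho-\epsilon)(\|w_j\|_1+\delta_j)\le(\rho-\epsilon/2)\|w_j\|_1.$$

Also,

$$W:=\sum_jg_j\|w_j\|_1\ge\sum_jg_j\psi(\bar s_j,\rho-\epsilon)-\frac{3\lambda}\epsilon-\frac\epsilon8. \tag{11}$$

If $W\le\epsilon/8$, the choice $s_j=\bar s_j$ proves the proposition. Otherwise, leave the pixels with $w_j=0$ unchanged. For the remaining pixels, put

$$p_j=\frac{w_j}{\|w_j\|_1},\qquad\alpha_j=\frac{g_j\|w_j\|_1}W,\qquad x_j=\frac{\Phi p_j}{\|p_j\|_2}.$$

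Within this appendix, $\mathcal T_j$ denotes $\operatorname{supp}(w_j)$. Each $x_j$ is standard Gaussian. If $k\in\mathcal T_j$, then $\bar s_{kj}\ge\theta$ and $q_k\le1/n$. Consequently,

$$\sum_{j:\,k\in\mathcal T_j}\alpha_j\le\frac1{n\theta W}\le Ce^{-mR}=:\Delta\qquad\text{for every }k. \tag{12}$$

There are at most $(1+N/\theta)^K\le e^{Cm}$ distinct vectors $w_j$.

**Step 2: an approximate replacement.** We hold back a fraction $\beta=\epsilon/8$ of the mass, and ask the rest to reproduce the entire MS signal. Set

$$t_j=\frac{\|p_j\|_2}{1-\beta}\le\rho-\frac\epsilon4.$$

Let $I(t)=-\frac12\log(1-t^2)$, so that $I(\rho)=R$. Choose a constant $\kappa\in(0,1]$ with $I(\rho-\epsilon/4)\le R-3\kappa$. Call pixel $j$ *good* if $\|x_j\|_2^2\le(1+\kappa)m$, and let $\mathcal G$ be the set of good pixels. By Gaussian concentration and Markov's inequality, $\alpha(\mathcal G)\ge1-\beta$ with probability at least $1-e^{-cm}$.

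Let $\ell_j(\phi,x)$ be the density at $\phi$ of $\mathcal N(t_jx,(1-t_j^2)I_m)$ relative to $\mathcal N(0,I_m)$. Its expectation is one if either argument is standard Gaussian and the other is fixed. Define

$$f_j(\phi,x)=\ell_j(\phi,x)\,\mathbb 1\big\{\ell_j(\phi,x)\le e^{m(R-2\kappa)},\ \|\phi\|_2\le2\sqrt m\big\},$$

$$v_{kj}=f_j(\phi_k,x_j)\sum_{l\in\mathcal G:\ \mathcal T_l\cap\mathcal T_j=\emptyset}\alpha_lp_{kl},\qquad h_j(\phi)=\begin{bmatrix}1\\ \phi-t_jx_j\end{bmatrix}.$$

Note that $v_{kj}=0$ for $k\in\mathcal T_j$. We claim that, with probability at least $1-e^{-cm}$,

$$D_j:=\sum_kv_{kj}h_j(\phi_k)h_j(\phi_k)^T=\begin{bmatrix}1&0\\0&(1-t_j^2)I_m\end{bmatrix}+O(e^{-cm})\qquad\text{for all }j\in\mathcal G, \tag{13}$$

where the error bound is entrywise, and

$$\sum_{j:\,k\notin\mathcal T_j}\alpha_jf_j(\phi_k,x_j)\le1+\beta/4\qquad\text{for all }k. \tag{14}$$

For (14), condition on $\phi_k$. Apply Fact 2 with (12), $H=e^{m(R-2\kappa)}$ and $V=1$. The failure probability is at most $2\exp(-ce^{2\kappa m})$, which permits a union bound over $k$.

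For (13), condition on the columns indexed by $\mathcal T_j$, and suppose $j$ is good. Let $h(\phi)$ be one entry of $h_j(\phi)h_j(\phi)^T$. The corresponding entry of $D_j$ is $\sum_l\alpha_lX_l$, summed over the $l$ with $\mathcal T_l\cap\mathcal T_j=\emptyset$, where

$$X_l=\mathbb 1\{l\in\mathcal G\}\sum_{k\in\mathcal T_l}p_{kl}f_j(\phi_k,x_j)h(\phi_k).$$

To compute the mean of the $k$th term, use $\ell_j$ to change the law of $\phi_k$ to that of $t_jx_j+\sqrt{1-t_j^2}\,\zeta$, with $\zeta$ standard Gaussian. Under the new law, each of $\phi_k$ and $x_l$ has a distribution $\mathcal N(tx_j,(1-t^2)I_m)$ for some $0\le t\le\rho$. Each therefore has mean squared norm at most $(1+\rho^2\kappa)m$. Since $\rho<1$, Gaussian concentration shows that, except with probability $e^{-cm}$,

$$\|\phi_k\|_2^2\le(1+\kappa)m,\qquad\|x_l\|_2^2\le(1+\kappa)m,\qquad\|\zeta\|_2^2\ge(1-\kappa)m.$$

On this event, $l$ is good and

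$$\log\ell_j(\phi_k,x_j)=mI(t_j)+\tfrac12\big(\|\phi_k\|_2^2-\|\zeta\|_2^2\big)\le m(R-2\kappa).$$

So all the indicators equal one. By the Cauchy–Schwarz inequality, $\mathbb EX_l$ is within $e^{-cm}$ of the Gaussian moment displayed in (13). The omitted indices $l$ have total weight at most $K\Delta$.

It remains to control the fluctuations. We have $|h|\le16m$ wherever $f_j\ne0$. Apply Fact 2 with

$$H=16me^{m(R-2\kappa)},\qquad V=16m,\qquad x=e^{-\kappa m/2}.$$

The failure probability is at most $2\exp(-ce^{\kappa m}/m^2)$. The event depends on $j$ only through $w_j$. A union bound over the $e^{Cm}$ values of $w_j$ and the $(m+1)^2$ entries proves (13).

**Step 3: matching the MS image exactly.** For $j\in\mathcal G$, let $e_1=(1,0,\dots,0)^T$ and put

$$\pi_{kj}=v_{kj}\,h_j(\phi_k)^TD_j^{-1}e_1.$$

By (13) and $1-t_j^2\ge1-\rho^2$, the matrix $D_j$ is invertible and $\|D_j^{-1}e_1-e_1\|_2\le e^{-cm}$. Also, $\|h_j(\phi_k)\|_2\le5\sqrt m$ whenever $v_{kj}\ne0$. Hence

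$$0\le\pi_{kj}\le(1+\beta/4)v_{kj}. \tag{15}$$

By construction, $\sum_k\pi_{kj}h_j(\phi_k)=e_1$. Thus $\pi_j$ is a probability vector that vanishes on $\mathcal T_j$, and

$$(1-\beta)\Phi\pi_j=(1-\beta)t_jx_j=\Phi p_j. \tag{16}$$

**Step 4: matching the HS image exactly.** Define the abundance released by the good pixels, and the part of it not yet reused, by

$$\sigma=\sum_{j\in\mathcal G}\alpha_jp_j,\qquad r=\sigma-(1-\beta)\sum_{j\in\mathcal G}\alpha_j\pi_j.$$

We have $v_{kj}\le\sigma_kf_j(\phi_k,x_j)$. So (14) and (15) give

$$r\ge\big[1-(1-\beta)(1+\beta/4)^2\big]\sigma\ge0.$$

The mass of $r$ is $\beta\alpha(\mathcal G)$, and (16) gives $\Phi r=0$. The remainder can therefore be shared among the pixels without disturbing any MS equation. For $j\in\mathcal G$, set

$$\hat p_j=(1-\beta)\pi_j+\frac r{\alpha(\mathcal G)},\qquad s_j=\bar s_j-w_j+\|w_j\|_1\hat p_j.$$

Set $s_j=\bar s_j$ for all other pixels.

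Each $\hat p_j$ is a probability vector with $\Phi\hat p_j=\Phi p_j$, and $\sum_{j\in\mathcal G}\alpha_j\hat p_j=\sigma$. Hence the $s_j$ are probability vectors that satisfy both required equations. Since $\hat p_j$ has mass at least $1-\beta$ outside $\mathcal T_j$,

$$\sum_jg_j\,\tfrac12\|s_j-\bar s_j\|_1\ge(1-\beta)\alpha(\mathcal G)W\ge W-\epsilon/4.$$

Together with (11), this proves the proposition. ∎

### C Proof of Proposition 2

We use the reweighting lemma of Cohen et al. [19]. For any matrix with $d$ columns and any $\chi>0$, it provides row multipliers in $[0,1]$, at most $d/\chi$ of them different from one, such that the orthogonal projector onto the range of the reweighted matrix has all diagonal entries at most $\chi$.

Apply it to the rows of $G$ indexed by $\Omega$, with $\chi=\eta^2/(320P\log L)$. Denote the multipliers by $v_j$, the range by $\mathcal V$, and the projector by $\Pi$. Then $|\Pi_{lj}|\le\chi$ and $\sum_j\Pi_{lj}^2\le\chi$. Since $\omega_j\le\gamma/L_{\rm H}$, the pixels with $v_j\ne1$ have total weight at most $\gamma/\chi\le\eta$.

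Fix a label $\tau$, and let $\xi_j=P\,\mathbb 1\{\tau(j)=\tau\}$. For $h(x)=x$ or $h(x)=|x|$, define

$$Y=\sup_{f\in\mathcal V,\ \|f\|_1\le1}\Big|\sum_j(\xi_j-1)h(f_j)\Big|.$$

We bound $Y$ by the standard argument for sampling subspaces of $\ell_1$. Let $\varsigma_j$ be independent random signs. Symmetrization and contraction [20, Lemma 6.3 and Theorem 4.12], together with $f=\Pi f$, give for $z>0$

$$\mathbb Ee^{zY}\le\mathbb E\exp\Big(4z\max_l\Big|\sum_j\Pi_{lj}\varsigma_j\xi_j\Big|\Big).$$

For $|Px|\le1$, we have $\mathbb Ee^{x\varsigma_j\xi_j}=1+(\cosh(Px)-1)/P\le e^{Px^2}$. Thus $\mathbb Ee^{zY}\le2L\exp(16z^2P\chi)$ whenever $4zP\chi\le1$. Taking $z=\eta/(32P\chi)$ yields

$$\Pr\{Y>\eta\}\le2L\exp\Big(-\frac{\eta^2}{64P\chi}\Big)=2L^{-4}.$$

The hypothesis and $\gamma\ge1/L$ imply $P\le L$. So, with probability at least $1-1/L$, we have $Y\le\eta$ for all labels and both choices of $h$.

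On this event, for each label and all $f\in\mathcal V$,

$$\Big|\sum_j(1-\xi_j)f_j\Big|\le\eta\|f\|_1\le2\eta\sum_j\xi_j|f_j|.$$

By the Hahn–Banach theorem, there are numbers $y_j\in[-2\eta,2\eta]$, indexed by the pixels with that label, such that

$$\sum_j\xi_j(1+y_j)f_j=\sum_jf_j\qquad\text{for all }f\in\mathcal V.$$

Put $u_j=v_j(1+y_j)/(1+2\eta)\in[0,1]$. Choosing $f_j=v_jg_{ji}$ gives

$$\sum_{j:\,\tau(j)=\tau}u_jg_{ji}=\frac1{(1+2\eta)P}\sum_{j\in\Omega}v_jg_{ji},$$

which does not depend on $\tau$. Finally, $u_j\ge1-4\eta$ whenever $v_j=1$. Hence $\sum_{j\in\Omega}\omega_j(1-u_j)\le5\eta$. ∎

### D Proof of Theorem 2

First, we transfer Theorem 1 to the uniform model. Let

$$\Phi=\sqrt{12M/m}\,\big(F\bar A-\tfrac12\mathbf 1\mathbf 1^T\big).$$

Its entries are independent standardized sums of $M/m$ uniform variables. A standardized sum of $b$ i.i.d. variables that have finite entropy and satisfy a Poincaré inequality has relative entropy $O(1/b)$ from the Gaussian [21]. By additivity and Pinsker's inequality, the law of $\Phi$ is within total variation $O(\sqrt{Nm^2/M})=o(1)$ of the standard Gaussian law. Also, $\bar A$ has full column rank almost surely, so (4) applies. The conclusions of Theorem 1, and the bound (8), therefore hold with probability $1-o(1)$.

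Second, we control the endmembers by a short version of the argument in [3, Proposition 2]. Let $\delta=1/(Nm)$. Except with probability $N^2e^{-M\delta^2/2}=o(1)$, every pair $k\ne l$ has a band $b$ with $\bar a_{bk}-\bar a_{bl}\ge1-\delta$.

A global solution $(A,S)$ is an exact fit. The pure pixels give $\bar A=AQ$ with $Q$ column-stochastic. Hence $Q$ is invertible, $A$ has full column rank, and $SG=Q\bar SG$. Since the entries of $A$ lie in $[0,1]$,

$$1-\delta\le\sum_ha_{bh}(q_{hk}-q_{hl})\le1-\sum_h\min\{q_{hk},q_{hl}\}.$$

Each column of $Q$ has an entry of size at least $1/N>\delta$. By the last display, all other entries in the row of that entry are at most $\delta$. These rows are thus distinct. After relabeling, all off-diagonal entries of $Q$ are at most $\delta$. In the operator norm induced by $\ell_1$,

$$\|Q-I\|\le2/m,\qquad\|Q^{-1}-I\|\le4/m.$$

The MS equations give $\Phi Q^{-1}S=\Phi\bar S$. Therefore

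$$(S-\bar S)G=(Q-I)\bar SG,\qquad\Phi(S-\bar S)=\Phi(I-Q^{-1})S,$$

and (8) yields $\operatorname{res}(S)\le C/m$. Theorem 1(a) now bounds $\operatorname{err}(S)$. The image bound follows from

$$\|As_j-\bar x_j\|_\infty\le\|\bar A(s_j-\bar s_j)\|_\infty+\|A(I-Q)s_j\|_\infty\le\tfrac12\|s_j-\bar s_j\|_1+\frac2m.$$

Third, the exact fits constructed in (b) and (c) are global solutions of (2). Since $M/N\to\infty$, with probability $1-o(1)$ the centered matrix $\bar A-\frac12\mathbf 1\mathbf 1^T$ has smallest singular value at least $\sqrt{M/13}$ [17]. The vector $d_j=s_j-\bar s_j$ sums to zero, and its negative part has at most $K$ entries. Hence

$$\frac{\|\bar Ad_j\|_2}{\sqrt M}\ge\frac{\|d_j\|_2}{\sqrt{13}}\ge\frac{\frac12\|d_j\|_1}{\sqrt{13K}}.$$

Averaging over $j$ completes the proof. ∎

### E Proof of Proposition 3

Let $p$ be uniform on $\operatorname{supp}(\bar s_j)$. Put $y=\Phi p$ and $\mathcal J=\operatorname{supp}(\bar s_i')\setminus\operatorname{supp}(\bar s_j)$. Choose $\kappa>0$ with $1/(2K)\le R-3\kappa$. Except with probability $e^{-cm}$, we have $\|y\|_2^2\le m(1/K+\kappa)$. Condition on such a $y$.

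Let $\ell(\phi)=\exp(y^T\phi-\|y\|_2^2/2)$, and for $k\in\mathcal J$ put

$$v_k=\frac{\ell(\phi_k)}{|\mathcal J|}\,\mathbb 1\big\{\ell(\phi_k)\le e^{m(R-2\kappa)},\ \|\phi_k-y\|_2\le2\sqrt m\big\},\qquad h_k=\begin{bmatrix}1\\ \phi_k-y\end{bmatrix}.$$

The factor $\ell$ changes the law of $\phi_k$ to $\mathcal N(y,I_m)$. Under that law, $\log\ell$ is Gaussian with mean $\|y\|_2^2/2$ and variance $\|y\|_2^2$. So the indicator fails with probability at most $e^{-cm}$.

Apply Fact 2 with singleton sets and $\Delta=1/|\mathcal J|\le2e^{-mR}$, as in the proof of (13). With probability at least $1-e^{-cm}$, the matrix $D=\sum_kv_kh_kh_k^T$ is entrywise within $e^{-cm}$ of the identity. As in Step 3 of Appendix B, the numbers $\pi_k=v_kh_k^TD^{-1}e_1$ then form a probability vector on $\mathcal J$ with $\Phi\pi=y$. The vector $s=\bar s_j+Ks_{\min}(\pi-p)$ has the required properties. ∎
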